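\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\title{Least Squares Decoding from 1-Bit Measurements:\\ A Proof by One Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Jiao, Lu and Zhu proved that $\ell_1$-regularized least squares recovers an $s$-sparse signal in $\RR^n$, up to a scale factor, from $m$ noisy and randomly flipped signs of correlated Gaussian measurements, with error $\mathcal{O}(\sqrt{s\log n/m})$. We give a short, self-contained proof of this theorem. The excess squared loss is a quadratic polynomial, so its values on a finite grid control it on a whole $\ell_1$ ball. One scalar Chernoff bound and one union bound over the grid then suffice. The proof needs no restricted eigenvalue condition, no singular value estimate, no separate bound on the noise, and no theorem on Gaussian or empirical processes. It has explicit constants and improves the dependence on the condition number. The same argument gives the error bound for ordinary least squares when $m>n$, without its logarithmic factor.
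\end{abstract}

\section{Introduction}
In 1-bit compressive sensing (1-bit CS), only the sign of each linear measurement is recorded \cite{BB}. The signs may be wrong, because of noise before quantization or flips after it. Huang, Jiao, Lu and Zhu \cite{HJLZ} showed that a decoder may ignore all of this and fit the signs by least squares. Their main result, \cite[Theorem 3.1]{HJLZ}, bounds the error of the $\ell_1$-regularized decoder for Gaussian measurements with unknown covariance. The purpose of this paper is to prove that result by simpler means.

\subsection{Previous work}
Brillinger \cite{Br} observed that, with Gaussian regressors, an unknown nonlinearity only rescales the population least squares solution. Plan and Vershynin \cite{PV} used this to analyze the constrained Lasso, and Thrampoulidis, Abbasi and Hassibi \cite{TAH} found the asymptotic error of the penalized one.

The usual nonasymptotic analysis \cite{BRT}, which \cite{HJLZ} follows, has three steps. One bounds the correlation between the noise and the columns, deduces that the error lies in a cone, and proves a restricted eigenvalue inequality on that cone. The last step is the hard one, and it has several proofs \cite{RWY,RZ,Ol,LM1}. We avoid it by applying Maurey's empirical method \cite{Pi} to the loss itself, as Lecu\'e \cite{Le} did for convex aggregation. Section \ref{sec:comp} compares these arguments with ours and says what we borrow.

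\subsection{1-bit CS setting}
The model is that of \cite{HJLZ}:
\begin{equation}\label{model}
y_i=\eta_i\sign(\psi_i^tx^*+\epsilon_i),\qquad i=1,\dots,m.
\end{equation}
Here $\psi_i\sim\mathcal{N}(0,\Sigma)$ with $\Sigma\in\RR^{n\times n}$ positive definite, $\epsilon_i\sim\mathcal{N}(0,\sigma^2)$ with $\sigma\ge0$, and $\eta_i\in\{-1,1\}$ with $\PP[\eta_i=1]=q\ne1/2$. All these variables are independent. The signal is fixed, has $s$ nonzero entries, and is normalized by $(x^*)^t\Sigma x^*=1$. Let $\Psi$ be the matrix with rows $\psi_i^t$. The two decoders are
\begin{equation}\label{dec}
x_{\rm ls}\in\arg\min_x\|y-\Psi x\|_2^2,\qquad
x_{\ell_1}\in\arg\min_x\frac1{2m}\|y-\Psi x\|_2^2+\lambda\|x\|_1.
\end{equation}
Both estimate $cx^*$, where
\[
c=(2q-1)\sqrt{\frac{2}{\pi(1+\sigma^2)}},\qquad 0<|c|<1.
\]
If a minimizer in \eqref{dec} is not unique, our bounds hold for all minimizers.

\subsection{Contributions}
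(1) We bound the excess loss from below on an $\ell_1$ ball (Lemma \ref{key}), without splitting it into a curvature term and a noise term.
\begin{quote}
\emph{It is enough to control the loss at finitely many points. An exact identity for quadratic polynomials covers the rest of the ball.}
\end{quote}

(2) We deduce \cite[Theorem 3.1]{HJLZ} in full (Corollary \ref{source}), including its sample size of order $s\log(en/s)$, its choice of $\lambda$ and its probability bound. It is a special case of the sharper Theorem \ref{sparse}. The case $m>n$ is a by-product (Theorem \ref{ols}).
\begin{quote}
\emph{Given the lower bound, the error estimate follows by completing a square and using convexity.}
\end{quote}

\subsection{Notation and organization}
We write $\|h\|_\Sigma=(h^t\Sigma h)^{1/2}$, and $e_1,\dots,e_n$ for the standard basis. Let $\gamma$ be the smallest eigenvalue of $\Sigma$, let $\kappa$ be its condition number, and put
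\[
\rho^2=\max_j\Sigma_{jj},\qquad \mu=\rho^2/\gamma .
\]
Then $1\le\mu\le\kappa$ and $\sqrt\gamma\,\|h\|_2\le\|h\|_\Sigma\le\rho\|h\|_1$. Logarithms are natural.

Section \ref{sec:ls} states the lower bound on the loss and applies it to $x_{\rm ls}$. Section \ref{sec:sparse} treats $x_{\ell_1}$, and Section \ref{sec:concl} concludes. The appendices contain the proofs, none of which relies on a cited result.

\section{Least squares and the excess loss}\label{sec:ls}
Both decoders are governed by the excess loss at displacement $h$ from $cx^*$,
\begin{equation}\label{L}
\begin{split}
L(h)&=\frac1m\|y-\Psi(cx^*+h)\|_2^2-\frac1m\|y-c\Psi x^*\|_2^2\\
&=\frac1m\sum_{i=1}^m\Big[(\psi_i^th)^2-2(\psi_i^th)(y_i-c\psi_i^tx^*)\Big].
\end{split}
\end{equation}
It is a convex quadratic polynomial with $L(0)=0$. Its mean is given by Brillinger's identity; see also \cite[Lemma 4.1]{PV} and \cite[Lemma 2.1]{HJLZ}.

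\begin{lemma}\label{mean}
For every $h\in\RR^n$ we have $\E L(h)=\|h\|_\Sigma^2$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:mean}.
\end{proof}

The next lemma supplies the only random event that we need. It holds for all $m$ and $n$.

\begin{lemma}\label{key}
Let $r,R>0$, and let $k\ge2+\rho^2R^2/r^2$ be an integer. With probability at least
\[
1-2\binom{2n+k-1}{k}\exp\big(-2^{-10}m\min\{r^2,1\}\big),
\]
we have
\begin{equation}\label{lower}
L(h)\ge\tfrac12\|h\|_\Sigma^2-\tfrac32r^2\qquad\text{for all $h$ with }\|h\|_1\le R.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:key}.
\end{proof}

Its first application is to the overdetermined case. This is not needed for Section \ref{sec:sparse}.

\begin{theorem}\label{ols}
If $m\ge2^{14}n$, then with probability at least $1-e^{-10n}$,
\[
\|x_{\rm ls}-cx^*\|_\Sigma\le2^8\sqrt{n/m}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:ols}.
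\end{proof}

\begin{remark}
In particular $\|x_{\rm ls}/c-x^*\|_2\le2^8|c|^{-1}\sqrt{n/(\gamma m)}$. This implies the theorem in \cite[Section 2]{HJLZ}, with its generic constants taken as $C_1=2^{-13}\gamma$ and $C_2=32$. It also shows that the factor $\sqrt{\log n}$ there is unnecessary.
\end{remark}

\section{Sparse decoding}\label{sec:sparse}

\subsection{Nonasymptotic error bound}
We first state the bound for a general regularization parameter.

\begin{theorem}\label{sparse}
Suppose that
\[
m\ge2^{16}\mu s\log\frac{en}{s}\qquad\text{and}\qquad
\lambda\ge2^8\rho\sqrt{\frac{\log(en/s)}{m}}.
\]
Then, with probability at least $1-2(en/s)^{-32s}$,
\[
\|x_{\ell_1}-cx^*\|_2\le\frac{9\lambda\sqrt s}{\gamma}
\qquad\text{and}\qquad
\|x_{\ell_1}-cx^*\|_1\le\frac{5\lambda s}{\gamma}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:sparse}.
\end{proof}

The theorem of Huang, Jiao, Lu and Zhu involves unspecified positive constants $C_1$ and $C_2$, which may depend on the subgaussian norm of the rows \cite[Appendix B]{HJLZ}. It also involves a number $C_3\ge\|x^*\|_1$. We obtain it with an explicit range for $C_1$ and with any $C_2$.

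\begin{corollary}[{\cite[Theorem 3.1]{HJLZ}}]\label{source}
Let $0<C_1\le2^{-13}/\max\{1,\rho^2\}$, $C_2>0$ and $C_3\ge\|x^*\|_1$. Suppose that $s\le e^{1-C_1/2}n$ and
\[
n>m\ge\max\Big\{\frac{4C_1}{C_2^2}\log n,\ \frac{64(4\kappa+1)^2}{C_1}\,s\log\frac{en}s\Big\},
\qquad
\lambda=\frac{4(1+C_3|c|)}{\sqrt{C_1}}\sqrt{\frac{\log n}m}.
\]
Then, with probability at least $1-2/n^3-6/n^2$,
\begin{equation}\label{orig}
\|x_{\ell_1}/c-x^*\|_2\le
\frac{816(4\kappa+1)^2}{\gamma}\,
\frac{\sigma+1+C_3|q-1/2|}{\sqrt{C_1}\,|q-1/2|}\sqrt{\frac{s\log n}m}.
\end{equation}
\end{corollary}
\begin{proof}
Substitute into Theorem \ref{sparse}; the arithmetic is in Appendix \ref{app:sparse}.
\end{proof}

\begin{remark}
The substitution gives \eqref{orig} with $36$ in place of $816(4\kappa+1)^2$. It works for every $C_3\ge0$, so the dependence on $\|x^*\|_1$ can be dropped. It does not use $n>m$, the upper bound on $s$, or the condition involving $C_2$.
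\end{remark}

\begin{remark}
If the entries of $\Psi$ have variance at most one, then $C_1=2^{-13}$ is admissible. In general $C_1$ has to depend on the scale of $\Sigma$. To see this, keep $C_1$ and $C_2$ fixed, replace $(\Psi,x^*,C_3)$ by $(a\Psi,x^*/a,C_3/a)$, and let $a\to\infty$. In the original units, both $\lambda$ and the bound \eqref{orig} tend to zero. As $m<n$, this would force $y=c\Psi x^*$, an event of probability zero.
\end{remark}

\begin{remark}
The smallest $\lambda$ allowed in Theorem \ref{sparse} gives the rate $\sqrt{s\log(en/s)/m}$. For the Lasso in the linear model, this rate is known from \cite{BLT}. We have not optimized the numerical constants.
\end{remark}

\subsection{Comparison with related works}\label{sec:comp}
The proof in \cite{HJLZ} controls the noise through entrywise bounds on $\Psi^ty$ and $\Psi^t\Psi$. For the restricted eigenvalue inequality, it sorts a vector of the cone into blocks. It then bounds the singular values of all small column submatrices, and the cross products of all disjoint pairs of them. These bounds come from a random matrix theorem proved with nets \cite{Ve}.

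That proof can be shortened on the page by quoting a stronger theorem, which then carries the difficulty. The restricted eigenvalue theorem of \cite{RWY} rests on Gordon's comparison inequality, Gaussian concentration and peeling. The analysis in \cite{PV} uses Gordon's escape theorem and a mean width estimate. The matrix deviation inequality of \cite{LMPV} rests on generic chaining. In each case the noise term needs its own argument.

The most elementary earlier route that we know uses the transfer principle of Oliveira \cite[Lemma 5.1]{Ol}; see also Lecu\'e and Mendelson \cite[Lemma 2.7]{LM1}. There Maurey's method extends a lower bound on $\|\Psi h\|_2^2$ from sparse vectors to the cone. One must first prove that bound on the infinite set of all sparse vectors. This is done by a PAC-Bayesian argument in \cite{Ol} and by VC theory in \cite{LM1}; for Gaussian rows, nets also work. One then bounds the column norms and the noise, and runs the cone argument. We use the same second moment computation, but exploit two further facts: it involves only finitely many vectors, and it applies to quadratic polynomials with a linear term. The three probabilistic estimates thus become one, which needs only the scalar tools of the usual noise bound.

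The closest work in method is that of Lecu\'e \cite{Le} on convex aggregation of bounded functions. He applies Maurey's method to the empirical and true risks, with the same kind of grid and the same count as below. His grid fills the whole convex hull and gives an excess risk of order $m^{-1/2}$, up to a logarithm. The loss is controlled on segments between grid points, using Talagrand's inequality and contraction, and the rounding error is controlled by boundedness. We center the grid at the population minimizer and shrink it to the size of the $\ell_1$ error. Single points then suffice, and the excess risk has order $m^{-1}$. The rounding error is controlled by the same event, because the vertices of the ball belong to the grid.

The individual tools are not new. Lemma \ref{point} is the standard proof of Bernstein's inequality in a special case. Lemma \ref{grid} is a form of the grid bound of Bomze and de Klerk \cite{BdK} for quadratic optimization over a simplex, with the sampling proof found in \cite{Ne,dKLS}. Confining a penalized minimizer to an $\ell_1$ ball by convexity appears in \cite{vdG} and \cite{LM2}, where the loss on the ball is handled by empirical process theory. Our contribution is the combination that makes such theory unnecessary for this theorem.

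\section{Conclusions}\label{sec:concl}
Both error bounds of \cite{HJLZ} follow from the concentration of the excess loss at finitely many points. The 1-bit model enters only through Lemma \ref{mean} and one exponential moment. The passage from the grid to the ball is deterministic. It relies on the loss being quadratic, and so does not apply as it stands to other losses, such as the logistic loss.

\appendix

\section{Proof of Lemma \ref{mean}}\label{app:mean}
\begin{proof}
The variable $g=(\psi_1^tx^*+\epsilon_1)/\sqrt{1+\sigma^2}$ is standard normal and jointly Gaussian with $\psi_1$. Hence $\E[\psi_1\mid g]=g\,\Sigma x^*/\sqrt{1+\sigma^2}$. Since $y_1=\eta_1\sign(g)$,
\[
\E[y_1\psi_1]=(2q-1)\,\E|g|\,\frac{\Sigma x^*}{\sqrt{1+\sigma^2}}=c\Sigma x^*=\E[(c\psi_1^tx^*)\psi_1].
\]
So the linear term in \eqref{L} has mean zero. The quadratic term has mean $\|h\|_\Sigma^2$.
\end{proof}

\section{Preliminaries and proof of Lemma \ref{key}}\label{app:key}
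We begin with the loss at a single point.

\begin{lemma}\label{point}
For every $z\in\RR^n$ and $r>0$, the inequality
\begin{equation}\label{dev}
\big|L(z)-\|z\|_\Sigma^2\big|\le\tfrac12\big(\|z\|_\Sigma^2+r^2\big)
\end{equation}
fails with probability at most $2\exp(-2^{-10}m\min\{r^2,1\})$.
\end{lemma}
\begin{proof}
We may assume that $z\ne0$ and, since \eqref{dev} weakens as $r$ grows, that $r\le1$. Put $a=\|z\|_\Sigma$. The variables $u=\psi_1^tz/a$ and $v=\psi_1^tx^*$ are standard normal, possibly dependent. By \eqref{L}, $\bar U=rL(z)/(8(a^2+r^2))$ is the average of $m$ independent copies of
\[
U=\frac{r\,[a^2u^2-2au(y_1-cv)]}{8(a^2+r^2)}.
\]
By Lemma \ref{mean}, \eqref{dev} says that $|\bar U-\E U|\le r/16$.

Both $ra^2$ and $2ar$ are at most $a^2+r^2$, so $8|U|\le u^2+|u|+|uv|\le2u^2+\frac12v^2+\frac12$. By convexity of the exponential,
\[
\E e^{|U|}\le e^{1/16}\,\E\exp\Big(\tfrac5{16}\big(\tfrac45u^2+\tfrac15v^2\big)\Big)
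\le e^{1/16}\,\E e^{5u^2/16}=e^{1/16}\sqrt{8/3}<2 .
\]
For $|\theta|\le1$ the exponential series gives $e^{\theta U}\le1+\theta U+\theta^2(e^{|U|}-1)$. Therefore $\E e^{\theta U}\le\exp(\theta\,\E U+\theta^2)$. Markov's inequality with $\theta=\pm r/32$ now yields
\[
\PP\big[|\bar U-\E U|>r/16\big]\le2\exp\big(m(\theta^2-|\theta|r/16)\big)=2\exp(-2^{-10}mr^2).\qedhere
\]
\end{proof}

Let $V=\{\pm Re_1,\dots,\pm Re_n\}$ be the vertex set of the ball $\|h\|_1\le R$. For an integer $k\ge2$ define the grid
\[
G=\big\{(v_1+\dots+v_k)/k:\ v_1,\dots,v_k\in V\big\}.
\]
It lies in the ball and contains $V$. An average depends only on the multiset of its terms, so $|G|\le\binom{2n+k-1}{k}$. The next lemma is deterministic.

\begin{lemma}\label{grid}
Let $Q$ be a polynomial of degree at most two with $0\le Q\le M$ on $G$. Then $Q(h)\ge-M/(k-1)$ whenever $\|h\|_1\le R$.
\end{lemma}
\begin{proof}
As a convex combination of vertices, $h$ is the mean of a random vector $Z$ with values in $V$. The average $\bar Z$ of $k$ independent copies of $Z$ takes values in $G$ and also has mean $h$. Expand $Q$ about $h$. The linear term has mean zero at both $Z$ and $\bar Z$, and $\operatorname{Cov}(\bar Z)=\operatorname{Cov}(Z)/k$. Hence $\E Q(\bar Z)-Q(h)=(\E Q(Z)-Q(h))/k$, and so
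\[
(k-1)\,Q(h)=k\,\E Q(\bar Z)-\E Q(Z)\ge-M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
By Lemma \ref{point} and the union bound, \eqref{dev} holds for all $z\in G$ with the stated probability. Fix such a sample and put $Q(z)=L(z)-\frac12\|z\|_\Sigma^2+\frac12r^2$. For $z\in G$, \eqref{dev} gives
\[
0\le Q(z)\le\|z\|_\Sigma^2+r^2\le\rho^2R^2+r^2\le(k-1)r^2 .
\]
By Lemma \ref{grid}, $Q\ge-r^2$ on the whole ball. This is \eqref{lower}.
\end{proof}

\section{Proof of Theorem \ref{ols}}\label{app:ols}
\begin{proof}
Replacing $\Psi$ by $\Psi\Sigma^{-1/2}$ and $x^*$ by $\Sigma^{1/2}x^*$, we may assume that $\Sigma$ is the identity. Apply Lemma \ref{key} with $r=2^7\sqrt{n/m}\le1$, $R=2r\sqrt n$ and $k=4n+2$. The failure probability is at most $2^{6n+2}e^{-16n}\le e^{-10n}$.

The sphere $\|h\|_2=2r$ lies in the ball $\|h\|_1\le R$, so \eqref{lower} gives $L\ge r^2/2>0$ on it. Since $L$ is convex and $L(0)=0$, it is also positive outside this sphere. But $L(x_{\rm ls}-cx^*)\le0$, so $\|x_{\rm ls}-cx^*\|_2<2r$.
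\end{proof}

\section{Proofs of Theorem \ref{sparse} and Corollary \ref{source}}\label{app:sparse}
\begin{proof}[Proof of Theorem \ref{sparse}]
Apply Lemma \ref{key} with
\[
r=\lambda\sqrt{s/\gamma},\qquad R=5r^2/\lambda=5\lambda s/\gamma,\qquad k=\lceil25\mu s\rceil+2 .
\]
This is allowed because $\rho^2R^2/r^2=25\mu s$. Since $25s\le k\le28\mu s$ and $s\le n$,
\[
\binom{2n+k-1}{k}\le\Big(e\Big(1+\frac{2n}k\Big)\Big)^k
\le\Big(1.08\,\frac{en}s\Big)^k\le\Big(\frac{en}s\Big)^{1.08k}\le\Big(\frac{en}s\Big)^{32\mu s}.
\]
The hypotheses on $m$ and $\lambda$ say that $2^{-10}m\min\{r^2,1\}\ge64\mu s\log(en/s)$. So \eqref{lower} holds with probability at least $1-2(en/s)^{-32s}$. Assume that it does.

The error $\hat h=x_{\ell_1}-cx^*$ minimizes the convex function
\[
F(h)=L(h)+2\lambda\big(\|cx^*+h\|_1-\|cx^*\|_1\big),
\]
so $F(\hat h)\le F(0)=0$. Let $h_S$ be the restriction of $h$ to the support of $x^*$. Then
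\[
\|cx^*+h\|_1-\|cx^*\|_1\ge\|h\|_1-2\|h_S\|_1,\qquad
\lambda\|h_S\|_1\le\lambda\sqrt s\,\|h\|_2\le r\|h\|_\Sigma .
\]
Together with \eqref{lower}, this gives, for $\|h\|_1\le R$,
\begin{equation}\label{square}
\begin{split}
F(h)&\ge\tfrac12\|h\|_\Sigma^2-\tfrac32r^2+2\lambda\|h\|_1-4r\|h\|_\Sigma\\
&=\tfrac12\big(\|h\|_\Sigma-4r\big)^2+2\lambda\|h\|_1-\tfrac{19}2r^2 .
\end{split}
\end{equation}
As $2\lambda R=10r^2$, the function $F$ is positive where $\|h\|_1=R$. By convexity and $F(0)=0$, it is positive wherever $\|h\|_1\ge R$. Hence $\|\hat h\|_1<R$, which is the $\ell_1$ bound. Now \eqref{square} applies to $\hat h$ and gives $\|\hat h\|_\Sigma\le(4+\sqrt{19})r\le9r$. Thus $\|\hat h\|_2\le9r/\sqrt\gamma=9\lambda\sqrt s/\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{source}]
For $n\le2$ the stated probability is negative, so let $n\ge3$. Then $\log(en/s)\le2\log n$. By the bound on $C_1$,
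\[
m\ge2^{19}\kappa s\log\frac{en}s,\qquad
\lambda^2\ge\frac{16\log n}{C_1m}\ge2^{16}\rho^2\,\frac{\log(en/s)}m ,
\]
so Theorem \ref{sparse} applies. Since $s\log(en/s)$ increases on $[1,n]$, its failure probability is at most $2(en)^{-32}\le2/n^3$. Dividing its $\ell_2$ bound by $|c|$ gives
\[
\|x_{\ell_1}/c-x^*\|_2\le\frac{36}{\gamma\sqrt{C_1}}\Big(\frac1{|c|}+C_3\Big)\sqrt{\frac{s\log n}m}.
\]
Finally, $1/|c|=\sqrt{\pi(1+\sigma^2)/8}\,/\,|q-1/2|\le(\sigma+1)/|q-1/2|$, and \eqref{orig} follows.
\end{proof}

\end{document}
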